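# How Much Rank Does Query/Key LoRA Need? An Exact Operator-Norm Formula and Rank–KL Bounds for One Attention Head

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely simultaneous low-rank query and key updates can approximate a target attention score matrix. The setting is one dot-product head without rotary encoding, whose pretrained projections have full row rank. For every pair of rank budgets, we give an exact singular-value formula for the best operator-norm error. It also gives the best worst-case error in attention log-odds on unit-norm inputs, and shows that query rank and key rank are exchangeable one for one above two explicit thresholds.

For a target head of the same width, we obtain a spectral tail that determines the best squared Frobenius error at the same budgets, up to a logarithmic factor. An example shows that this factor is necessary for this tail. Under independence, probability-floor, fourth-moment and nondegeneracy assumptions, the tail bounds the best attention KL error from both sides, with no nonconvex factorization term. Finally, we extend the exact formula to linear networks of any depth, widths and layerwise budgets, provided the pretrained product has the largest rank its widths allow.

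## 1 Introduction

LoRA (Hu et al., 2022) adapts a weight matrix by adding a matrix of small rank. When one matrix is adapted, the Eckart–Young–Mirsky theorem gives the best approximation at each rank. Attention scores, however, depend on the product of two thin matrices, the key and query projections. If both are adapted, each rank budget constrains one factor, while the error is measured on the product.

Anonymous (2026) studies rank–error bounds for attention and isolates this difficulty. The joint query/key bound in that paper (its Theorem 8.1) relaxes the two budgets to one rank constraint on the change of the product. The lower bound uses the spectral tail of that change. The upper bound contains an additional factorization term $\rho$, which is defined by a nonconvex problem and may be large.

This leaves the question we address: what replaces the singular values of the update when queries and keys are both adapted? The answer involves a one-parameter family of block matrices built from the pretrained and target heads.

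**Results and contributions.** The attention results concern one head without rotary encoding and with a pretrained score matrix of full head rank.

1. Theorem 3.1 gives the optimal operator-norm error exactly. Corollary 3.2 then lists all budget pairs that meet a worst-case tolerance on attention odds. Neither result makes a distributional assumption.
2. For a target of the same width, Theorem 4.1 brackets the optimal squared error by one spectral tail at unchanged budgets. The ratio is bounded both logarithmically in the inverse error and linearly in the total rank. Proposition 4.2 shows that both orders are attained.
3. Theorem 4.3 converts this into two-sided KL bounds without $\rho$, under the distributional assumptions of the earlier theorem.
4. Theorem 5.1 extends the exact formula to linear chains whose pretrained product has maximal rank.

**Positioning relative to prior work.** Zeng & Lee (2024) obtain the exact operator-norm error for products of square nonsingular matrices. A head narrower than the hidden dimension falls outside that case, and Example 3.3 shows that their expression can then be too small by an unbounded factor. Our block matrix and the easy inequality it gives are adapted from eigenvalue assignment (Malyshev, 1999; Gracia, 2005; Lippert, 2005). The main new step is the matching construction for arbitrary budgets. Section 6 gives further comparisons.

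## 2 Problem Formulation

Let $K_0\in\mathbb R^{p\times m}$ and $Q_0\in\mathbb R^{p\times n}$ have rank $p$, and put $W_0=K_0^\top Q_0$. For an attention head, $m=n$ is the hidden dimension and $p$ is the head width. A score matrix $W$ gives a token $x$ the score $\beta x^\top Wh$ for the query state $h$, where $\beta>0$.

The score matrices reachable with budgets $(r_Q,r_K)$ are

$$\mathcal W=\{(K_0+B)^\top(Q_0+A):\ \operatorname{rank}A\le r_Q,\ \operatorname{rank}B\le r_K\}.$$

For a target $W_*\in\mathbb R^{m\times n}$, define

$$\delta_{r_Q,r_K}=\inf_{W\in\mathcal W}\|W_*-W\|_{\rm op},\qquad \mathcal F_{r_Q,r_K}=\inf_{W\in\mathcal W}\|W_*-W\|_{\rm F}^2. \tag{1}$$

Write $s=r_Q+r_K$ and $C_*=W_*-W_0$. Let $R$ and $P$ be the orthogonal projections onto $\ker W_0=\ker Q_0$ and $\ker W_0^\top=\ker K_0$. These are the query and key directions that the pretrained head ignores. Every $W\in\mathcal W$ satisfies

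$$\operatorname{rank}W\le p,\quad \operatorname{rank}(W-W_0)\le s,\quad \operatorname{rank}(WR)\le r_Q,\quad \operatorname{rank}(PW)\le r_K. \tag{2}$$

The singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are padded with zeros. We write $(X)_k$ for a rank-$k$ truncated SVD and $\operatorname{tail}_k(X)=\sum_{i>k}\sigma_i(X)^2$. The relaxation of Anonymous (2026) keeps only the second constraint in (2), which gives $\operatorname{tail}_s(C_*)$.

The operator norm has an exact meaning for attention probabilities. Let $\pi$ and $\pi^*$ be the attention distributions of $W$ and $W_*$. Over all contexts with unit-norm hidden states and all token pairs,

$$\sup\left|\log\frac{\pi_i}{\pi_j}-\log\frac{\pi^*_i}{\pi^*_j}\right|=2\beta\|W_*-W\|_{\rm op}. \tag{3}$$

Indeed, the difference is $\beta(x_i-x_j)^\top(W-W_*)h$, and top singular vectors with $x_j=-x_i$ attain the bound. Section 4 relates the Frobenius norm to average KL error.

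## 3 An Exact Formula for Joint Query/Key LoRA

For $\gamma\ge0$, define

$$N_\gamma=\begin{bmatrix}W_*&\gamma W_0\\0&W_*-W_0\end{bmatrix}.$$

**Theorem 3.1 (Exact joint rank–error formula).** *Let $K_0$ and $Q_0$ have full row rank $p$. For every target $W_*$ and all integers $r_Q,r_K\ge0$,*

$$\boxed{\delta_{r_Q,r_K}=\max\Big\{\sigma_{p+1}(W_*),\ \sigma_{s+1}(C_*),\ \sigma_{r_Q+1}(W_*R),\ \sigma_{r_K+1}(PW_*),\ \sup_{\gamma\ge0}\sigma_{p+s+1}(N_\gamma)\Big\}.}\tag{4}$$

The first four terms are the distances to the four constraints in (2), taken one at a time. The fifth accounts for all of their interaction. It depends on the budgets only through their sum, which has the following consequence.

**Corollary 3.2 (Rank region).** *In the setting of Theorem 3.1, suppose $\operatorname{rank}W_*\le p$. Fix $\epsilon\ge0$, and let $\nu(X)$ count the singular values of $X$ exceeding $\epsilon/(2\beta)$. The infimum over $\mathcal W$ of the log-odds error (3) is at most $\epsilon$ if and only if*

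$$r_Q\ge\nu(W_*R),\qquad r_K\ge\nu(PW_*),\qquad r_Q+r_K\ge\max\Big\{\nu(C_*),\ \max_{\gamma\ge0}\nu(N_\gamma)-p\Big\}.$$

This follows directly from (3) and (4). Query directions that the pretrained head ignores must be supplied by the query adapter, and likewise for keys. Once these two requirements are met, the remaining rank can be placed on either side.

The fifth term of (4) matters even for a perfectly conditioned head.

**Example 3.3.** Take $p=2$, $r_Q=r_K=1$, and

$$W_0=\begin{bmatrix}1&0&0\\0&1&0\\0&0&0\end{bmatrix},\qquad W_*=\begin{bmatrix}2&0&\tau\\0&2&0\\\tau&0&\tau^2/2\end{bmatrix}.$$

The first four terms of (4) are at most $\tau^2/2$, but $\delta_{1,1}\ge\tau/4$ for all small $\tau>0$ (Appendix D). In particular, $\mathcal F_{1,1}/\operatorname{tail}_2(C_*)\to\infty$ as $\tau\to0$.

To prove Theorem 3.1, we view the graph of the error matrix as a subspace on which $\|x\|^2-\|y\|^2$ is positive. The rank constraints require this subspace to meet the graphs of $W_*$ and $C_*$ in prescribed dimensions. The next lemma provides both intersections at once. Here $n_+$ counts positive eigenvalues.

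**Lemma 3.4 (Split positive subspaces).** *Let*

$$M(t)=\begin{bmatrix}M_1&tH\\tH^\top&M_2\end{bmatrix}$$

*be real symmetric on $\mathbb R^{n_1}\oplus\mathbb R^{n_2}$, and let $d_1,d_2\ge0$ be integers. Suppose $n_+(M_i)\ge d_i$ for $i=1,2$, and $n_+(M(t))\ge d_1+d_2$ for all $t\in[0,1]$. Then there are subspaces $\mathcal X_i\subseteq\mathbb R^{n_i}$ of dimension $d_i$ such that $M(1)$ is positive definite on $\mathcal X_1\oplus\mathcal X_2$.*

Appendix A proves the lemma, and Appendix B proves the theorem.

## 4 Spectral Rank–KL Bounds Without a Factorization Term

In this section $\operatorname{rank}W_*\le p$, as holds for a target head of the same width. Define

$$T^{\rm sep}=\max\{\operatorname{tail}_s(C_*),\ \operatorname{tail}_{r_Q}(W_*R),\ \operatorname{tail}_{r_K}(PW_*)\},$$

$$T=\max\Big\{T^{\rm sep},\ \tfrac12\sup_{\gamma\ge0}\operatorname{tail}_{p+s}(N_\gamma)\Big\},\qquad \chi=\|C_*W_0^\dagger W_*\|_{\rm F}.$$

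If $\|C_*\|_{\rm op}\le\sigma_p(W_0)$, then $\chi\le2\|C_*\|_{\rm F}$. In that case the logarithm below is controlled by the relative error $T/\|C_*\|_{\rm F}^2$.

**Theorem 4.1 (Joint spectral tail).** *Suppose $\operatorname{rank}W_*\le p=\operatorname{rank}W_0$. For every integer $J\ge0$,*

$$\mathcal F_{r_Q,r_K}\le\tfrac92T^{\rm sep}+4\sum_{j=0}^{J-1}\operatorname{tail}_{p+s}(N_{2^j})+4^{1-J}\chi^2. \tag{5}$$

*Moreover,*

$$\boxed{T\le\mathcal F_{r_Q,r_K}\le\Lambda T,\qquad \Lambda=\min\big\{4s+1,\ 17+4\log_2^+(\chi^2/T)\big\},}\tag{6}$$

*where $\log_2^+x=\log_2\max\{1,x\}$, and $\Lambda=4s+1$ if $T=0$. For every integer $k\ge1$,*

$$\mathcal F_{r_Q+k,\,r_K+k}\le(3+2s/k)\,T. \tag{7}$$

Thus $J+3$ spectral tails give both a lower and an upper certificate. By (7), enlarging the budgets by any fixed fraction of $s$ makes the ratio a constant. At unchanged budgets, the loss in (6) is real.

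**Proposition 4.2 (Sharpness).** *For every even $s\ge2$ there are $W_0,W_*$ of rank $p=s$, with budgets $r_Q=r_K=s/2$, such that*

$$\mathcal F_{r_Q,r_K}\ge sT/600>0\qquad\text{and}\qquad\log_2^+(\chi^2/T)=O(s).$$

We now pass to the downstream model of Anonymous (2026). A random attention row $u$ has a query state $h(u)$ and a matrix $X(u)$ of visible hidden states. With $\Pi$ the centering projection, put

$$G(u)=\beta^2X(u)^\top\Pi X(u),\qquad G=\mathbb EG(u),\qquad\Sigma=\mathbb E\,h(u)h(u)^\top.$$

Let $(K_*,Q_*)$ be a target head of width $p$. Let $\mathcal E_{r_Q,r_K}$ be the infimum of $\mathbb E\,\mathrm{KL}(\pi^*\|\pi)$ over updates within the budgets. For a candidate, let $d(u)$ be its centered score error. Compute $T$ and $\Lambda$ from the weighted matrices

$$W_0=G^{1/2}K_0^\top Q_0\Sigma^{1/2},\qquad W_*=G^{1/2}K_*^\top Q_*\Sigma^{1/2}. \tag{8}$$

Finally, let $\psi(x)=\min\{x^2,x\}$ and $\psi_{\rm up}(x)=\min\{x^2/4,\sqrt2\,x\}$.

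**Theorem 4.3 (Joint rank–KL bounds).** *Assume that:*

- *$G(u)$ and $h(u)$ are independent, and the weighted $W_0$ has rank $p$;*
- *every target probability is at least $\alpha>0$ almost surely;*
- *every feasible candidate satisfies $\mathbb E\|d\|^4\le\kappa(\mathbb E\|d\|^2)^2$.*

*Then*

$$\boxed{\frac{\alpha}{2e^2(1+\sqrt\kappa)}\,\psi(\sqrt T)\le\mathcal E_{r_Q,r_K}\le\psi_{\rm up}(\sqrt{\Lambda T}).}$$

*The upper bound needs only the first assumption.*

Both sides now use the same tail. Since $T\ge\operatorname{tail}_s(C_*)$, the lower bound is never weaker than the earlier one. Theorems 4.1 and 4.3 are proved in Appendix C, and Proposition 4.2 in Appendix D.

## 5 Linear Chains of Arbitrary Widths

Let $V_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ have rank budget $r_\ell$, for $\ell=1,\dots,L$. Write $V_{j:i}=V_j\cdots V_i$, with an empty product equal to the identity, and put $W_0=V_{L:1}$. Fix $c\in\{0,\dots,L\}$ at which the width $p=n_c$ is smallest.

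For $0\le\ell\le c$, put $a_\ell=r_1+\dots+r_\ell$, and let $R_\ell$ project orthogonally onto $\ker V_{\ell:1}$. For $c\le\ell\le L$, put $b_\ell=r_{\ell+1}+\dots+r_L$, and let $P_\ell$ project orthogonally onto $\ker V_{L:\ell+1}^\top$.

**Theorem 5.1 (Exact error for linear chains).** *Suppose $\operatorname{rank}W_0=p$. For every target $W_*$,*

$$\inf_{\operatorname{rank}\Delta_\ell\le r_\ell}\big\|W_*-(V_L+\Delta_L)\cdots(V_1+\Delta_1)\big\|_{\rm op}=\max\Big\{\delta_{a_c,b_c},\ \max_{\ell\le c}\sigma_{a_\ell+1}(W_*R_\ell),\ \max_{\ell\ge c}\sigma_{b_\ell+1}(P_\ell W_*)\Big\},$$

*where $\delta_{a_c,b_c}$ is given by (4).*

For square nonsingular layers, all the projections vanish. Deleting the first block row of $N_\gamma$ shows that the fifth term of (4) is then at most the second. The formula reduces to $\sigma_{r_1+\dots+r_L+1}(C_*)$, the value found by Zeng & Lee (2024) for equal budgets. The proof is in Appendix E.

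## 6 Related Work

**LoRA rank and expressivity.** Our downstream model and the conversion from score error to KL come from Anonymous (2026); see also Conangla Planes (2026). Zeng & Lee (2024) supply the square case and the telescoping construction used in Lemma E.1. Nguyen-Chi et al. (2026) bound the ranks of global minimizers in attention adaptation, which is a different question from approximating a given target.

**One rank constraint.** The classical theorem (Eckart & Young, 1936; Mirsky, 1960) extends to a low-rank matrix placed between fixed factors (Friedland & Torokhti, 2007; Sou & Rantzer, 2012). This covers query-only or key-only adaptation. Recent score-aware compression methods also reduce to one weighted SVD (Abdali et al., 2026; Zhang, 2026).

**Several rank constraints.** Malyshev (1999) used a block triangular matrix with one parameter to compute the distance to a multiple eigenvalue. Gracia (2005) and Lippert (2005) treated two prescribed eigenvalues, which amounts to two rank deficiencies of one. Bernhardsson et al. (1998) obtained a one-parameter formula for lowering the rank of a complex matrix by a real perturbation, by studying quadratic inequalities on subspaces. Their approach is the closest precedent for ours. Lemma 3.4 also resembles the description of higher-rank numerical ranges by Li & Sze (2008). We know of no earlier formula for the four simultaneous constraints (2), or of an earlier version of Theorem 4.1.

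## 7 Limitations

The target must be known. The results do not cover rotary encoding or an adapter shared across heads. They concern infima, and they control neither the size of the factors nor what training finds. The Frobenius optimum is bracketed, not computed exactly. The KL lower bound inherits a probability floor, which can be very small.

The gain is precision in rank, not a change in its order of magnitude. If $\operatorname{rank}W_*\le p$ and the budgets may grow to $(2s,2s)$, then truncating $W_0+(C_*)_s$ to rank $p$ already gives squared error at most $4\operatorname{tail}_s(C_*)$.

## 8 Conclusion

For one full-rank head without rotary encoding, the nonconvex factorization problem of joint query/key LoRA has an exact solution in operator norm. The rank required at a given tolerance is described by a query threshold, a key threshold and a threshold on their sum. The last of these depends on the pretrained head as well as on the update.

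## AI Use and Reproducibility Statement

This paper was written by an AI system. It contains no experiments, and the proofs have not been machine-checked. Beyond standard linear algebra, they use only the two cited inequalities stated in Appendix C.

## A Proof of the Split Subspace Lemma

**Reduction to generic matrices.** By compactness of $[0,1]$, the hypotheses persist under small perturbations of $M=M(1)$. The nearby matrices $M'\prec M$ form a nonempty open set, and the conclusion for $M'$ implies the conclusion for $M$.

By symmetry take $n_1\le n_2$. The case $n_1=0$ is trivial. We may therefore assume that $M_1$ and $M_2$ are invertible and that

$$S=M_1^{-1}HM_2^{-1}H^\top$$

has distinct nonzero eigenvalues.

**Block decomposition.** Let $Sx_i=\lambda_ix_i$, choosing real eigenvectors for real eigenvalues and conjugate ones for conjugate eigenvalues. Put $y_i=M_2^{-1}H^\top x_i$. Since $M_1S$ is symmetric, $x_i^\top M_1x_j=0$ for $i\ne j$. Invertibility of $M_1$ then gives $x_i^\top M_1x_i\ne0$. Also

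$$x_i^\top Hy_j=y_i^\top M_2y_j=\lambda_j\,x_i^\top M_1x_j.$$

The space $\ker H$ has dimension $n_2-n_1$ and is $M_2$-orthogonal to every $y_i$. Diagonalize $M_2$ on it and rescale all vectors. The form $M(t)$ becomes an orthogonal sum of blocks of three kinds, in which $x$ belongs to the first side and $y$ to the second:

- $\pm y^2$, with $y\in\mathbb R$;
- $\varepsilon_1x^2+\varepsilon_2y^2+2tcxy$, with $x,y\in\mathbb R$, $\varepsilon_i=\pm1$ and $c>0$;
- $\operatorname{Re}(x^2+y^2+2tcxy)$, with $x,y\in\mathbb C$ and $c^2=\lambda_i\notin\mathbb R$.

Call a real block *losing* if $\varepsilon_1=\varepsilon_2=1$ and $c\ge1$. Its positive index drops from two to one when $tc\ge1$. Call it *gaining* if $\varepsilon_1=\varepsilon_2=-1$ and $c>1$. Its positive index rises from zero to one when $tc>1$.

Every other block has two properties. Its positive index on $[0,1]$ never exceeds its value at $t=0$. At $t=1$ it has a positive split subspace whose two dimensions are its contributions to $n_+(M_1)$ and $n_+(M_2)$.

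For real blocks both properties are immediate. For a complex block, multiplication by $i$ negates the form. Hence its positive index is at most two, and it contributes one to each $n_+(M_i)$. Since $c\notin\mathbb R$, we can choose $\zeta$ with $\zeta^2=\pm i\bar c$ and $\operatorname{Re}\zeta^2>0$. Then $\operatorname{Re}(c\zeta^2)=0$, so the form is positive definite on $\mathbb R\zeta\oplus\mathbb R\zeta$.

**Matching losing and gaining blocks.** Put $k_i=n_+(M_i)-d_i\ge0$ and $k=k_1+k_2$. For every $\theta\ge1$, the hypothesis at $t=1/\theta$ gives

$$\#\{\text{losing blocks with }c\ge\theta\}-\#\{\text{gaining blocks with }c>\theta\}\le k.$$

List the losing parameters as $c_1\ge c_2\ge\cdots$ and the gaining parameters as $c'_1\ge c'_2\ge\cdots$. For $i>k$, taking $\theta=c_i$ shows that $c'_{i-k}$ exists and exceeds $c_i$. Pair these two blocks.

Let $(e,f)$ and $(e',f')$ be the coordinate vectors of such a pair, and put $\vartheta=\sqrt{c_i/c'_{i-k}}<1$. Under $M(1)$, the first-side vector $e+\vartheta e'$ and the second-side vector $f-\vartheta f'$ both have value $1-\vartheta^2>0$. Their cross term is $c_i-\vartheta^2c'_{i-k}=0$. The pair therefore supplies one dimension on each side.

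At most $k$ losing blocks remain. Each supplies one positive vector, on a side of our choice. Give up the first-side vector in at most $k_1$ of them and the second-side vector in at most $k_2$. The sum of all chosen subspaces is positive and split, with dimensions at least $d_1$ and $d_2$. Passing to subspaces finishes the proof. ∎

## B Proof of the Exact Formula

Write $a=r_Q$ and $b=r_K$.

**Lower bound.** Let $W\in\mathcal W$ and $E=W_*-W$. By (2), the first four terms of (4) are at most $\|E\|_{\rm op}$. Furthermore,

$$N_\gamma-\begin{bmatrix}E&0\\0&E\end{bmatrix}=\begin{bmatrix}I&-\gamma I\\0&I\end{bmatrix}\begin{bmatrix}W&0\\0&W-W_0\end{bmatrix}\begin{bmatrix}I&\gamma I\\0&I\end{bmatrix}. \tag{9}$$

The right side has rank at most $p+s$, so $\sigma_{p+s+1}(N_\gamma)\le\|E\|_{\rm op}$.

**Upper bound.** By scaling, it suffices to assume that all five terms are less than one and to find $W\in\mathcal W$ with $\|W_*-W\|_{\rm op}<1$.

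We may also assume $n\ge p+a$. Otherwise append zero columns to $Q_0$ and $W_*$, which changes none of the five terms, and delete those columns from the solution.

*Step 1: positive indices.* Give $\mathbb R^n\oplus\mathbb R^m$ the form $q(x,y)=\|x\|^2-\|y\|^2$, with associated bilinear form $[\cdot,\cdot]$. Call a subspace positive if $q$ is positive definite on it.

If $\mathcal X\subseteq\mathcal G$ is positive, then $\mathcal G=\mathcal X\oplus(\mathcal G\cap\mathcal X^\perp)$, with orthogonality taken for $q$. Hence $\mathcal X$ extends to a positive subspace of $\mathcal G$ of dimension $n_+(\mathcal G)$. The positive subspaces of dimension $n$ are exactly the graphs of matrices of norm less than one.

Let $\mathcal G_1$ and $\mathcal G_2$ be the graphs of $W_*$ and $C_*$. Their intersection $\mathcal G_0$ is the graph of $W_*$ over $\ker W_0$. Their sum is $\mathcal G_1+(0\oplus\operatorname{range}W_0)$, which contains the graph of $PW_*$. The first four assumptions give

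$$n_+(\mathcal G_1)\ge n-p,\quad n_+(\mathcal G_2)\ge n-s,\quad n_+(\mathcal G_0)\ge n-p-a,\quad n_+(\mathcal G_1+\mathcal G_2)\ge n-b.$$

On the external direct sum $\mathcal G_1\oplus\mathcal G_2$, define

$$q_t(z_1,z_2)=q(z_1)+q(z_2)+2t[z_1,z_2].$$

For $0\le t<1$, write $z_1=(x_1,W_*x_1)$ and $z_2=(x_2,C_*x_2)$. Put

$$w=\big(x_1+tx_2,\ -\sqrt{1-t^2}\,x_2\big),\qquad\gamma=t/\sqrt{1-t^2}.$$

Then $N_\gamma w=(W_*x_1+tC_*x_2,\ -\sqrt{1-t^2}\,C_*x_2)$, and expanding gives $q_t=\|w\|^2-\|N_\gamma w\|^2$. The change of variables is invertible, so the fifth assumption gives

$$n_+(q_t)\ge2n-p-s\qquad(0\le t<1).$$

*Step 2: the error matrix.* Choose any positive $\mathcal X_0\subseteq\mathcal G_0$ of dimension $d_0=n-p-a$, and put $\mathcal G_i'=\mathcal G_i\cap\mathcal X_0^\perp$. Then

$$n_+(\mathcal G_1')\ge a,\qquad n_+(\mathcal G_2')\ge p-b.$$

The spaces $\mathcal X_0\oplus\mathcal X_0$ and $\mathcal G_1'\oplus\mathcal G_2'$ are $q_t$-orthogonal. For $t<1$, the positive index of $q_t$ on the latter is therefore at least

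$$2n-p-s-2d_0=a+p-b.$$

At $t=1$ we have $q_1(z_1,z_2)=q(z_1+z_2)$, so that index is

$$n_+(\mathcal G_1'+\mathcal G_2')\ge n-b-d_0=a+p-b.$$

If $b\le p$, Lemma 3.4 gives $\mathcal X_1\subseteq\mathcal G_1'$ and $\mathcal X_2\subseteq\mathcal G_2'$, of dimensions $a$ and $p-b$, such that $q_1$ is positive definite on $\mathcal X_1\oplus\mathcal X_2$. If $b>p$, take any positive $\mathcal X_1\subseteq\mathcal G_1'$ of dimension $a$, take $\mathcal X_2=0$, and replace $b$ by $p$ from here on. In both cases the sum $\mathcal X_0+\mathcal X_1+\mathcal X_2$ is direct and positive.

Let $D_i\subseteq\mathbb R^n$ be the projection of $\mathcal X_i$ to the first coordinate. This projection is injective on positive subspaces, so $D_0\oplus D_1\oplus D_2$ has codimension $b$.

The projection of $\mathcal G_2'$ is a complement of $D_0\subseteq\ker Q_0$, so $Q_0$ maps it onto $\mathbb R^p$. After a small generic perturbation of $\mathcal X_2$ inside $\mathcal G_2'$, which preserves positivity, $Q_0$ is therefore injective on $D_2$.

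Let $E$ be any matrix of norm less than one whose graph contains $\mathcal X_0+\mathcal X_1+\mathcal X_2$. Then $W=W_*-E$ satisfies

$$W=0\ \text{ on }D_0\oplus D_1,\qquad W=W_0\ \text{ on }D_2.$$

*Step 3: the factors.* The spaces $D_0\oplus D_1\oplus D_2$ and $\ker Q_0\oplus D_2$ both have codimension $b$. Choose a common complement $D_3$. Then $Q_0$ maps $D_2\oplus D_3$ bijectively onto $\mathbb R^p$.

Let $Q$ be zero on $D_1$ and equal to $Q_0$ on $D_0\oplus D_2\oplus D_3$. Define $K$ by $K^\top Q_0x=Wx$ for $x\in D_2\oplus D_3$. Checking on each $D_i$ gives $K^\top Q=W$.

The matrix $Q$ is surjective, and $\operatorname{rank}(Q-Q_0)\le\dim D_1=a$. Finally, $K^\top=K_0^\top$ on $Q_0D_2$, which has dimension $p-b$. Hence $\operatorname{rank}(K-K_0)\le b$, and $W\in\mathcal W$. ∎

## C Proofs of the Frobenius and KL Bounds

### C.1 Proof of Theorem 4.1

Again write $a=r_Q$ and $b=r_K$.

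**Lower bound.** For $W\in\mathcal W$ and $E=W_*-W$, equation (2) gives $T^{\rm sep}\le\|E\|_{\rm F}^2$. Equation (9) gives $\operatorname{tail}_{p+s}(N_\gamma)\le2\|E\|_{\rm F}^2$. Thus $T\le\mathcal F_{a,b}$.

**Proof of (5).** We apply Theorem 3.1 in a norm adapted to the target. Put $\Xi=C_*W_0^\dagger W_*$, and define the residuals

$$\tilde C=C_*-(C_*)_s,\qquad\tilde A=W_*R-(W_*R)_a,\qquad\tilde B=PW_*-(PW_*)_b.$$

Write $N_{2^j}-(N_{2^j})_{p+s}=[U_j\ \ U_j']$, where each block has $n$ columns. Put $Y_j=U_j^\top U_j+U_j'^\top U_j'$, so that $\operatorname{tr}Y_j=\operatorname{tail}_{p+s}(N_{2^j})$. For $\varepsilon>0$, let

$$Y=\tfrac32\tilde C^\top\tilde C+2\tilde A^\top\tilde A+\tilde B^\top\tilde B+4\sum_{j=0}^{J-1}Y_j+4^{1-J}\Xi^\top\Xi+\varepsilon I.$$

We claim that all five terms of (4) are at most one for the pair $(W_0Y^{-1/2},W_*Y^{-1/2})$.

Recall that $\sigma_{k+1}(XY^{-1/2})\le1$ exactly when $\|Xx\|^2\le x^\top Yx$ on a subspace of codimension at most $k$. The first term is zero. For the next three, use the kernel of the corresponding truncated SVD, intersected with $\ker W_0$ in the case of $W_*R$.

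For the fifth term we need, for each $\gamma$, a subspace of codimension at most $p+s$ on which

$$\|N_\gamma(u,v)\|^2\le u^\top Yu+v^\top Yv. \tag{10}$$

*Case $\gamma\le2^{-1/2}$.* Impose $W_*(u+\gamma v)=0$ and $(C_*)_sv=0$. Then $N_\gamma(u,v)=(-\gamma\tilde Cv,\tilde Cv)$, whose squared norm is at most $\frac32\|\tilde Cv\|^2$.

*Case $\gamma=c\,2^j$, with $0\le j<J$ and $\frac12\le c^2\le2$.* We have $N_\gamma(u,v)=\operatorname{diag}(I,c^{-1}I)\,N_{2^j}(u,cv)$. Impose $(N_{2^j})_{p+s}(u,cv)=0$. Then

$$\|N_\gamma(u,v)\|^2\le2\max\{1,c^{-2}\}\,(u^\top Y_ju+c^2v^\top Y_jv)\le4(u^\top Y_ju+v^\top Y_jv).$$

*Case $\gamma\ge2^{J-1/2}$.* Impose $(I-P)W_*u+\gamma W_0v=0$, which is at most $p$ conditions. It gives $v=Rv-W_0^\dagger W_*u/\gamma$. Since $C_*R=W_*R$,

$$N_\gamma(u,v)=(PW_*u,\ W_*Rv-\Xi u/\gamma).$$

Impose also $(PW_*)_bu=0$ and $(W_*R)_av=0$. The squared norm is then at most

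$$\|\tilde Bu\|^2+2\|\tilde Av\|^2+4^{1-J}\|\Xi u\|^2.$$

These cases cover all $\gamma\ge0$, and each gives (10). By Theorem 3.1 there is $W\in\mathcal W$ with $\|(W_*-W)Y^{-1/2}\|_{\rm op}\le1+\varepsilon$. Hence $\|W_*-W\|_{\rm F}^2\le(1+\varepsilon)^2\operatorname{tr}Y$. Letting $\varepsilon\to0$ proves (5).

**Proof of (6).** If $T>0$, take $J=\lceil\frac12\log_2^+(\chi^2/T)\rceil$ in (5). This gives

$$\mathcal F_{a,b}\le(\tfrac92+8J+4)T\le\big(17+4\log_2^+(\chi^2/T)\big)T.$$

For the other bound, note that every feasible error $E=C_*-(W-W_0)$ differs from $\tilde C$ by a matrix of rank at most $2s$. Thus $\|E\|_{\rm F}^2\le2s\|E\|_{\rm op}^2+T$. Equation (4) gives $\delta_{a,b}^2\le2T$, so $\mathcal F_{a,b}\le(4s+1)T$.

**Proof of (7).** Use $\sigma_{i+j+1}(X)^2\le\operatorname{tail}_i(X)/(j+1)$ in (4). This gives

$$\delta_{a+k,b+k}^2\le\max\{T/(k+1),\ 2T/(2k+1)\}\le T/k.$$

At these budgets, $E$ differs from $\tilde C$ by rank at most $2s+2k$. Hence $\mathcal F_{a+k,b+k}\le(2s+2k)T/k+T$. ∎

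### C.2 Proof of Theorem 4.3

We use two results of Anonymous (2026).

- Its Theorem 3.1: for a centered score error $d$, we have $\mathrm{KL}\le\psi_{\rm up}(\|d\|)$. If all target probabilities are at least $\alpha$, then also $\mathrm{KL}\ge\frac{\alpha}{2e^2}\psi(\|d\|)$.
- Its Lemma D.1: if $Z\ge0$ and $\mathbb EZ^4\le\kappa(\mathbb EZ^2)^2$, then $\mathbb E\psi(Z)\ge\psi(\sqrt{\mathbb EZ^2})/(1+\sqrt\kappa)$.

By independence, a candidate $(K,Q)$ satisfies

$$\mathbb E\|d\|^2=\|G^{1/2}(K^\top Q-K_*^\top Q_*)\Sigma^{1/2}\|_{\rm F}^2.$$

The infimum of this quantity is $\mathcal F_{r_Q,r_K}$ for the matrices (8). In one direction, updates $(A,B)$ give weighted updates $(A\Sigma^{1/2},BG^{1/2})$. In the other, weighted updates $(\hat A,\hat B)$ give updates $(\hat A\Sigma^{\dagger/2},\hat BG^{\dagger/2})$. The resulting error is the original weighted error projected onto the ranges of $G$ and $\Sigma$, so it is no larger.

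Every candidate thus has $\mathbb E\|d\|^2\ge T$, and the two cited results give the lower bound. For the upper bound, use

$$\mathbb E\psi_{\rm up}(Z)\le\min\{\mathbb EZ^2/4,\ \sqrt2\,\mathbb EZ\}\le\psi_{\rm up}(\sqrt{\mathbb EZ^2})$$

along a minimizing sequence, and apply (6). ∎

## D The Two Examples

### D.1 Proof for Example 3.3

The matrix $W_*$ has rank two, $P$ and $R$ have rank one, and $C_*(-\tau,0,1)^\top=(0,0,-\tau^2/2)^\top$. This bounds the first four terms of (4).

Suppose that $W=\begin{bmatrix}X&f\\g^\top&w\end{bmatrix}\in\mathcal W$, with $X$ of size $2\times2$, is within $\tau/4$ of $W_*$. Then $X=2I+O(\tau)$, and $f$ and $g$ are within $\tau/4$ of $(\tau,0)^\top$. In particular $g^\top f\ge\tau^2/2$.

By (2), both $W$ and $W-W_0$ are singular. Their Schur complements give

$$g^\top X^{-1}f=w=g^\top(X-I)^{-1}f.$$

Hence $g^\top f=O(\tau^3)$, a contradiction for small $\tau$. ∎

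### D.2 Proof of Proposition 4.2

Put $k=s/2$, $\varsigma=4^{-k-1}$ and $\tau=\varsigma/(200k)$. Let $W_0$ and $W_*$ be block diagonal, with blocks

$$W_0^{(j)}=\theta_j\operatorname{diag}(1,1,0),\qquad W_*^{(j)}=\begin{bmatrix}1&0&1\\0&1&0\\\tau&1&\tau\end{bmatrix},\qquad\theta_j=2^{-j},\quad j=1,\dots,k.$$

Both have rank $p=2k$. After a permutation, $N_\gamma$ is a direct sum of $k$ blocks of size six.

**The tail is small.** Fix one block $N$, and write $\theta=\theta_j$ and $\eta=\gamma\theta$. The vector $z_0=(1,0,-1;0,0,0)$ lies in its kernel. The vectors

$$z_1=(-\eta/2,0,-\eta/2;\ 1,0,\theta-1),\qquad z_2=z_1+\tau(0,\eta,0;\ 0,-1,0)$$

are orthogonal to $z_0$, and direct multiplication gives

$$Nz_1=\tau(0,0,-\eta;\ 0,0,\theta),\qquad Nz_2=\tau(\theta-1)(0,0,0;\ 0,1,1).$$

Since $\|z_1\|\ge1$ and $\|z_2\|^2\ge\eta^2/2$,

$$\operatorname{tail}_4(N)\le\tau^2\big(\theta^2+\min\{\eta^2,4/\eta^2\}\big).$$

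The values $\eta^2$ form a geometric sequence of ratio four across the blocks. Summing gives $\operatorname{tail}_{4k}(N_\gamma)\le\tau^2(\frac13+\frac83+\frac83)<6\tau^2$.

The vectors $(1,0,\theta_j-1)$ show that $\operatorname{tail}_{2k}(C_*)\le\tau^2/3$. The other two tails vanish, because $P$ and $R$ have rank $k$. Thus $T\le3\tau^2$.

**Every block incurs an error.** Suppose $W=W_*-E\in\mathcal W$ and $\|E\|_{\rm F}^2\le k\tau^2/100$. Fix $j$ and take $\gamma=2^j$, so that $\eta=1$ in block $j$. Let $N^0$ be $N_\gamma$ evaluated at $\tau=0$.

At $\tau=0$, every block of $W_*$ and of $C_*$ has rank two, with nonzero singular values at least one. The factorization in (9) then shows that $N^0$ has rank $4k$ and

$$\sigma_{4k}(N^0)\ge(1+\gamma)^{-2}\ge\varsigma.$$

Put $D=N_\gamma-\operatorname{diag}(E,E)-N^0$. Then

$$\|D\|_{\rm op}\le\sqrt2\,\tau+\|E\|_{\rm op}\le2\sqrt k\,\tau\le\varsigma/2,$$

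and $N^0+D$ has rank at most $4k$ by (9). In singular bases of $N^0$, the Schur complement of the leading $4k\times4k$ block must vanish. Hence any left and right null vectors $y,z$ of $N^0$ satisfy

$$|y^\top Dz|\le\frac{2\|D\|_{\rm op}^2}{\varsigma}\|y\|\|z\|\le\frac{\tau}{25}\|y\|\|z\|.$$

Take $z=z_1$ and $y=(0,1,-1;0,0,-1)$, both supported in block $j$. They are null vectors of $N^0$, with $\|y\|\|z\|<3$ and $y^\top N_\gamma z=(1-\theta_j)\tau\ge\tau/2$. The $j$th diagonal block of $E$ therefore has operator norm at least $\tau/6-\tau/25>\tau/10$.

Summing over $j$ contradicts the assumption on $E$. Hence

$$\mathcal F_{k,k}\ge k\tau^2/100\ge sT/600.$$

Finally, (6) gives $T\ge\mathcal F_{k,k}/(8k+1)\ge\tau^2/900$, while $\chi=2^{O(k)}$. Thus $\log_2^+(\chi^2/T)=O(s)$. ∎

## E Proof for Linear Chains

**Lemma E.1.** *Let $Z_0=V_{j:1}$ be surjective, and put $a_\ell=r_1+\dots+r_\ell$. Suppose $Z-Z_0$ has rank at most $a_j$, and has rank at most $a_\ell$ on $\ker V_{\ell:1}$ for each $\ell<j$. Then $Z$ is a limit of products $(V_j+\Delta_j)\cdots(V_1+\Delta_1)$ with $\operatorname{rank}\Delta_\ell\le r_\ell$.*

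*Proof.* The images of the kernels under $Z-Z_0$ form an increasing chain. Choose an ordered basis of $\operatorname{range}(Z-Z_0)$ adapted to this chain. Let $Z_\ell$ be the component of $Z-Z_0$ along the basis vectors in positions $a_{\ell-1}+1,\dots,a_\ell$.

Then $Z-Z_0=\sum_{\ell=1}^jZ_\ell$, and $Z_\ell$ has rank at most $r_\ell$ and vanishes on $\ker V_{\ell-1:1}$. We can therefore write $Z_\ell=\Theta_\ell V_{\ell-1:1}$ with $\operatorname{rank}\Theta_\ell\le r_\ell$.

For all but finitely many $t$, every matrix $Z_0+t\sum_{i>\ell}Z_i$ is surjective. Fix such a $t$. Choose adapted layers $V'_\ell=V_\ell+\Delta_\ell$ from last to first, maintaining

$$V'_{j:\ell+1}V_{\ell:1}=Z_0+t\sum_{i>\ell}Z_i.$$

This identity makes $V'_{j:\ell+1}$ surjective, so $\Delta_\ell=t(V'_{j:\ell+1})^\dagger\Theta_\ell$ continues the induction. The final product is $Z_0+t(Z-Z_0)$. Let $t\to1$. ∎

*Proof of Theorem 5.1.* Put $Q_0=V_{c:1}$ and $K_0^\top=V_{L:c+1}$. Both have rank $p$. Adaptation changes $V_{\ell:1}$ by rank at most $a_\ell$, and $V_{L:\ell+1}$ by rank at most $b_\ell$. Every adapted product $W$ is thus reachable with two-factor budgets $(a_c,b_c)$, and satisfies $\operatorname{rank}(WR_\ell)\le a_\ell$ and $\operatorname{rank}(P_\ell W)\le b_\ell$. This proves the lower bound.

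For the upper bound, scale so that every term in the formula is less than one. Put $n=n_0$ and $\mathcal K_\ell=\ker V_{\ell:1}$, and define

$$d_0=\max_{0\le\ell\le c}(\dim\mathcal K_\ell-a_\ell),\qquad a=n-p-d_0,\qquad b=a_c+b_c-a.$$

Then $d_0\ge0$, $0\le a\le a_c$ and $b\ge b_c$. We run the construction of Appendix B with budgets $(a,b)$, using its freedom in the choices of $\mathcal X_0$ and $E$. No padding is needed.

*Choice of $\mathcal X_0$.* The graphs of $W_*$ over the spaces $\mathcal K_\ell$ are nested, with positive indices at least $\dim\mathcal K_\ell-a_\ell$. Successive extension gives a positive $\mathcal X_0\subseteq\mathcal G_0$ of dimension $d_0$ that meets each of these graphs in dimension at least $\dim\mathcal K_\ell-a_\ell$. The other index bounds of Step 1 hold because $a+b=a_c+b_c$ and $b\ge b_c$.

*Choice of $E$.* For $\ell=c,\dots,L$, the spaces

$$\mathcal G_1+(0\oplus\operatorname{range}V_{L:\ell+1})$$

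increase from $\mathcal G_1+\mathcal G_2$ to the whole space. Each contains the graph of $P_\ell W_*$, so its positive index is at least $n-b_\ell$. Extend $\mathcal X_0+\mathcal X_1+\mathcal X_2$ to a maximal positive subspace of each in turn. The last extension is the graph of a matrix $E$ with $\|E\|_{\rm op}<1$, and $W=W_*-E$ satisfies $\operatorname{rank}(P_\ell W)\le b_\ell$.

*Distribution over the layers.* Step 3 gives $W=K^\top Q$ with $\operatorname{rank}(Q-Q_0)\le a$ and $\operatorname{rank}(K-K_0)\le b$. Since $Q$ vanishes on $D_0$, it has rank at most $a_\ell$ on $\mathcal K_\ell$. Since $Q$ is surjective, $\operatorname{rank}(KP_\ell)\le b_\ell$.

Apply Lemma E.1 to $K$ and the chain $V_L^\top,\dots,V_{c+1}^\top,I_p$, giving the final identity layer the budget $b-b_c=a_c-a$. It approximates $K^\top$ arbitrarily well by $V'_{L:c+1}(I+\Gamma)$, with $\operatorname{rank}\Gamma\le a_c-a$. Fix an approximation for which the total error remains less than one.

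The matrix $(I+\Gamma)Q-Q_0$ has rank at most $a_c$, and has rank at most $a_\ell$ on each $\mathcal K_\ell$. A second application of Lemma E.1 approximates $(I+\Gamma)Q$ arbitrarily well by adapting $V_1,\dots,V_c$. (If $c=0$, this matrix already equals $Q_0$.) The resulting chain respects every budget and has error less than one. ∎
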